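\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[norelsize,lined,ruled,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\id}{\operatorname{id}}

\begin{document}
\title{Max-Min and Priority Algorithms for the\\
High-Dimensional Vector Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $d$-dimensional vector bin packing problem, vectors in $[0,1]^d$ are
to be packed into as few bins as possible, each of capacity one in every
coordinate. Fujiwara, Atsumi, and Yamamoto asked how useful it is in high
dimensions to take items from both ends of a sorted sequence, as a max-min
algorithm does. We answer this question, up to lower order terms in $d$, for
randomized algorithms with unbounded space and unrestricted running time.
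Whatever ordering of vectors is fixed in advance, every max-min algorithm has
asymptotic approximation ratio at least $(d-1)/4$. On the other hand, an
algorithm that shuffles the items and then packs them online achieves
$d/4+o(d)$. Thus neither the choice of the ordering nor the second end
improves the leading term. The best randomized ratio is still $d/4+o(d)$ for
adaptive priority algorithms, which choose a new ordering at every step, and
for them one open bin suffices. It falls to $d/6+o(d)$ if such an algorithm
may hold two unpacked items, and no larger constant buffer improves this
leading term. We also give a deterministic online algorithm with ratio
$d/2+o(d)$, which halves the leading term of the ratio of First Fit.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The vector bin packing problem is the version of bin packing in which each
item consumes $d$ resources. An item is a vector in $[0,1]^d$, a set of items
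fits in a bin if its sum is at most one in every coordinate, and the number of
non-empty bins is to be minimized. In applications such as virtual machine
placement, the problem is usually solved by heuristics that rank the items by
some score and pack them one at a time (see~\cite{PTUW11,MES25}).

Starting from an algorithm of Zhu~\cite{Zhu16}, Fujiwara, Atsumi, and
Yamamoto~\cite{FAY25} compared two classes of such heuristics. A
\emph{pre-sorted online} algorithm sorts the items and always packs the head
of what remains. A \emph{max-min} algorithm sees both the head and the tail,
and may pack either. They showed that in one dimension, with a single open
bin, access to the tail lowers the best ratio from about $1.69$ to at most
$1.5$. They were also motivated by high-dimensional packing, for which they
asked how useful the tail would be.

In this paper we study that question for vectors. Since vectors have no
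canonical order, we let the algorithm sort by \emph{any} ordering fixed before
the input is seen. More generally, an \emph{$\ell$-list} algorithm sorts the
items by $\ell$ orderings and sees the head of each list. Max-min algorithms
are $2$-list algorithms whose two orderings are opposite.

Pre-sorted online algorithms are the fixed priority algorithms of Borodin,
Nielsen, and Rackoff~\cite{BNR03}. Their \emph{adaptive priority} algorithms
choose a new ordering before each item. An example is a bin-centric heuristic
that repeatedly asks for the item best matching the free space of the current
bin. An adaptive priority algorithm must pack each item as soon as it sees it,
whereas a max-min algorithm can keep one item waiting. To combine the two
abilities, we also consider adaptive algorithms with a \emph{buffer} of $\ell$
items.

An algorithm is a \emph{$1$-bounded space} algorithm if it never returns to a
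bin after opening the next one. We speak of \emph{unbounded space} if there is
no restriction on open bins. We do not restrict running time or other memory.
Let $ALG(I)$ and $OPT(I)$ be the numbers of bins used for an item sequence $I$
by an algorithm $ALG$ and by an optimal packing. For fixed $d$, the
\emph{asymptotic approximation ratio} of a possibly randomized algorithm is
\begin{equation*}
R_{ALG}=\lim_{m\to\infty}\sup\Bigl\{\frac{\Ex[ALG(I)]}{OPT(I)}
\;\Big|\;OPT(I)\ge m\Bigr\}.
\end{equation*}

\begin{table}[t]
\caption{Bounds on the best possible asymptotic approximation ratio of
randomized algorithms, up to additive terms $o(d)$. The constant $\ell$ may
depend on $d$. An entry in parentheses follows from another entry.}
\label{tab:results}
\centering
\small
\begin{tabular}{c|c|cc}
type & space & lower bound & upper bound\\
\hline\hline
online & unbounded & ($d/4$) & $d/2$ from Thm.~\ref{thm:online}\\
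\hline
pre-sorted online & unbounded & ($d/4$) & $d/4$ from Thm.~\ref{thm:upper}\\
max-min, $\ell$-list & unbounded & $d/4$ from Thm.~\ref{thm:list} & ($d/4$)\\
\hline
adaptive priority & 1-bounded & ($d/4$) & $d/4$ from Thm.~\ref{thm:adaptive}\\
 & unbounded & $d/4$ from Thm.~\ref{thm:adaptive} & ($d/4$)\\
\hline
adaptive, buffer $\ell\ge2$ & unbounded & $d/6$ from Thm.~\ref{thm:buffer}
 & $d/6$ from Thm.~\ref{thm:buffer}
\end{tabular}
\end{table}

\subsection{Our Contribution}
We determine the leading term of the best randomized ratio with unbounded
space for each of the above classes (see Table~\ref{tab:results}).

(I)~For fixed orderings, we prove $R_{ALG}\ge\frac12\lfloor d/2\rfloor\ge
(d-1)/4$ for every randomized $\ell$-list algorithm, and in particular for
every max-min algorithm (Theorem~\ref{thm:list}). Our main technical result is
a matching upper bound: a randomized pre-sorted online algorithm $SH$ with
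$R_{SH}\le d/4+O(d^{0.995})$ (Theorem~\ref{thm:upper}). Its ordering is a
uniformly random shuffle. Hence no sorting rule, and no constant number of
sorting rules used together, has a better leading term than a shuffle. It also
follows that $d/4+o(d)$ is the best ratio for online vector bin packing in
random order with a known number of items.

(II)~For adaptive priority algorithms, we prove the same lower bound and
attain the same upper bound with $1$-bounded space
(Theorem~\ref{thm:adaptive}). With a buffer of any constant size $\ell\ge2$,
the best randomized ratio is $d/6+o(d)$ (Theorem~\ref{thm:buffer}). Thus
adaptive orderings and waiting items improve the leading term only when they
are used together.

(III)~We give a simple deterministic online algorithm with ratio at most
$d/2+O(d^{4/5})$ (Theorem~\ref{thm:online}). The best \emph{deterministic}
ratio with unbounded space is therefore $\Theta(d)$ in all these classes. We
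do not determine its leading constant.

Algorithm $SH$ is meant to identify what the classes can achieve. It performs
an exhaustive search, and its guarantee has a large additive constant
depending on $d$.

\subsection{Previous Results}
(I)~Garey et al.~\cite{GGJY76} showed that First Fit has ratio $d+0.7$, and
that sorting by the largest component gives a ratio between $d$ and $d+1/3$.
We know of no published pre-sorted online, max-min, or adaptive priority
algorithm whose ratio has a leading term below $d$. Offline, a ratio
arbitrarily close to $1+\ln d$ is attainable in polynomial time for fixed
$d$~\cite{BCS09}. Yao~\cite{Yao80} proved a lower bound of $d$ for decision
trees of depth $o(n\log n)$ on $n$ items, a model that excludes sorting.

(II)~For online algorithms, Azar et al.~\cite{ACKS13} proved a lower bound of
$\Omega(d^{1-\varepsilon})$ on the absolute ratio. Asymptotic lower bounds are
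$\Omega(d/\log^2d)$ for deterministic algorithms~\cite{BCEL21} and
$\Omega(d/\log^3d)$ for randomized algorithms~\cite{BC20}. In these proofs the
adversary chooses the order of the items. For deterministic max-min algorithms
with unbounded space that sort by size, the lower bound in~\cite{FAY25} is
$16/15$ in one dimension.

(III)~We use several known ideas. Conflicts between items are encoded by
nearly full and nearly empty coordinates in~\cite{ACKS13,BCEL21,NR19}. Lower
bounds in which an early choice commits the algorithm to one feasible set
appear for secretary problems in~\cite{BIK07,NR19}. Uncertainty about the
presence of a partner item is used against priority algorithms
in~\cite{BBLP18}. Our upper bound selects a short hypothesis on a sample, as
in Occam's razor~\cite{BEHW87}. It describes a near-clique by a few vertices,
in the spirit of~\cite{KW82,GGR98}.

\section{Vector Bin Packing with Fixed Orderings}
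\label{sec:fixed}
An item $u$ consists of a vector $(u_1,\ldots,u_d)\in[0,1]^d$ and an
identifier $\id(u)$. The identifiers in an item sequence $I$ are arbitrary
distinct positive integers. An \emph{ordering} is a total order on the set of
all possible items. Packing an item into a bin is irrevocable.

An \emph{$\ell$-list algorithm} fixes $\ell$ orderings in advance. At each
step it sees the first unpacked item of $I$ in each ordering, called the
\emph{head} of that list, and packs one of the heads.

An \emph{adaptive algorithm} learns the input by requests. In a request it
specifies an ordering, which may depend on the past. It then sees the first
unseen item of $I$ in this ordering, or learns that there is none. An item
that has been seen but not packed is \emph{pending}, and only pending items
can be packed. The algorithm has \emph{buffer size} $\ell$ if at most $\ell$
items are ever pending at once. An \emph{adaptive priority algorithm} is one
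with buffer size $1$.

A randomized algorithm is a probability distribution over deterministic
algorithms of the same class. In particular, it can attach an independent
random number to each identifier.

The items of $I$ sum to at most $OPT(I)$ in each coordinate, so
$\sum_{u\in I}\|u\|_1\le d\cdot OPT(I)$. We call $u$ \emph{small} if
$\|u\|_\infty\le\frac13$. A bin holds at most $2d$ items that are not small.

\subsection{A Deterministic Online Algorithm}
The packing procedures in Section~\ref{sec:fixed} have a common form, which we
call \emph{grouped First Fit}. The items are divided into groups, each with
its own bins and its own acceptance rule. An item goes into the earliest bin
of its group that accepts it, or into a new bin if there is none. The next two
lemmas hold for every arrival order. Up to logarithmic factors, the bound in
the first is due to Azar et al.~\cite{ACKS13}.

\begin{lemma}
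\label{lem:small}
Let $\tau=1/(3\sqrt d)$. Pack the small items of $I$ by the following rule: a
bin with load vector $y$ accepts $u$ if $\|y\|_\infty\le\frac23$ and
$\langle y,u\rangle\le\tau\|u\|_1$. The packing is feasible and has at most
$6\sqrt d\cdot OPT(I)+1$ bins.
\end{lemma}
\begin{proof}
Feasibility is immediate. Consider a bin whose final load $y$ has
$y_j>\frac23$ for some $j$. Summing over the unordered pairs of its items, we
get
\[
\tau\|y\|_1\ge\sum_{\{u,v\}}\langle u,v\rangle
\ge\frac12\Bigl(y_j^2-\sum_u u_j^2\Bigr)
\ge\frac12\,y_j\Bigl(y_j-\frac13\Bigr)>\frac19 .
\]
So there are at most $9\tau d\cdot OPT(I)$ such bins. Among the other bins,
let $u$ be the first item of the latest one. Each earlier one rejected $u$,
and hence satisfies $\langle y,u\rangle>\tau\|u\|_1$. These inner products sum
to at most $\|u\|_1\cdot OPT(I)$. Thus there are at most $OPT(I)/\tau+1$ other
bins.
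\end{proof}

\begin{lemma}
\label{lem:ff}
Ordinary First Fit packs any set of items of $I$ with $\|u\|_1\ge x>0$ into at
most $(\frac{d}{2x}+\frac12)\cdot OPT(I)$ bins.
\end{lemma}
\begin{proof}
There are at most $d\cdot OPT(I)/x$ such items. No two items that end up alone
in their bins fit together, so at most $OPT(I)$ bins hold only one item.
\end{proof}

For an integer $t\ge2$, define the \emph{support} of an item by
$\sigma(u)=\{j\mid u_j>1/t^2\}$.

\begin{theorem}
\label{thm:online}
For every $d\ge2$ there is a deterministic online algorithm $ALG$ such that
$ALG(I)\le(\frac d2+O(d^{4/5}))\cdot OPT(I)+2$ for all item sequences $I$.
\end{theorem}
\begin{proof}
Set $t=\lceil d^{1/5}\rceil$. Pack the small items by Lemma~\ref{lem:small},
and the other items with $\|u\|_1\ge1-\frac1t$ by Lemma~\ref{lem:ff}. The rest
form a third group. A bin of this group accepts $u$ if it holds fewer than $t$
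items and their supports are disjoint from $\sigma(u)$. This is feasible,
since each coordinate receives at most $(1-\frac1t)+(t-1)/t^2$.

At most $2d\cdot OPT(I)/t$ bins of the third group hold $t$ items. Among its
other bins, let $u$ be an item in the latest one. Each earlier one contains an
item whose support meets $\sigma(u)$. We have $|\sigma(u)|\le t^2$, and each
coordinate lies in at most $t^2\cdot OPT(I)$ supports. So there are at most
$t^4\cdot OPT(I)+1$ such bins. Adding the bounds proves the theorem.
\end{proof}

\subsection{A Randomized Pre-Sorted Online Algorithm}
\label{subsec:upper}
Throughout Section~\ref{subsec:upper}, $d$ is sufficiently large, asymptotic
notation refers to $d\to\infty$, and
\[
p=\lceil d^{1/200}\rceil,\qquad t=p^2,\qquad
\lambda=\lceil d^{1/8}\rceil,\qquad K=\lceil\sqrt d\,\rceil .
\]
An item that is not small is \emph{heavy} if $\|u\|_1\ge2-\frac2t$, and
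\emph{light} otherwise. By Lemma~\ref{lem:ff}, the heavy items need only
$(\frac d4+O(d/t))\cdot OPT(I)$ bins. Our task is to pack the light items into
$o(d)\cdot OPT(I)$ bins. Let $Y$ be the set of light items of $I$, and let
$n=|Y|\le2d\cdot OPT(I)$.

The plan is to show that most of $Y$ can be divided into near-cliques of a
compatibility graph by a rule with a very short description. Because the
description is short, a rule that works on a random sample also works on the
items still to come.

\subsubsection{A Graph on the Light Items}
The \emph{main coordinate} $i(u)$ of a light item $u$ is the least index of a
largest component. Note that $i(u)\in\sigma(u)$, that $|\sigma(u)|\le2t^2$,
and that $u_j<1-\frac1t$ for $j\ne i(u)$. Define
\[
\key_j(u)=
\begin{cases}
(1-u_j,\ \id(u)), & j=i(u);\\
(t\,u_j,\ -\id(u)), & j\ne i(u).
\end{cases}
\]
Keys are compared lexicographically, so different items have different keys in
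each coordinate. Light items $u$ and $v$ are \emph{adjacent} if their supports
are disjoint and
\[
\key_{i(u)}(v)<\key_{i(u)}(u),\qquad \key_{i(v)}(u)<\key_{i(v)}(v).
\]
For disjoint supports, the first inequality just says
$t\,v_{i(u)}\le1-u_{i(u)}$, and the second is symmetric. Let $N(u)$ be the set
of neighbors of $u$. Note that $u\notin N(u)$.

\begin{lemma}
\label{lem:graph}
Every clique of at most $t$ items fits in a bin. Moreover, $Y$ can be
partitioned into at most $5t^4\cdot OPT(I)$ cliques.
\end{lemma}
\begin{proof}
Fix such a clique and a coordinate $j$. If $j=i(u)$ for a member $u$, every
other member contributes at most $(1-u_j)/t$. Otherwise one member contributes
at most $1-\frac1t$ and all the others at most $1/t^2$ each. In both cases the
load is at most one.

Now take the light items in one bin of an optimal packing. For $u\ne v$, draw
an arc from $u$ to $v$ if their supports meet or $t\,v_{i(u)}>1-u_{i(u)}$. For
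a given $u$, at most $2t^2\cdot t^2$ items satisfy the former condition and at
most $t$ satisfy the latter. Every non-adjacent pair carries an arc. Hence
every subgraph of the non-adjacency graph has a vertex of degree at most
$4t^4+2t$. Greedy coloring splits the bin into at most $4t^4+2t+1\le5t^4$
cliques.
\end{proof}

\subsubsection{Schemes and the Algorithm}
A \emph{kind} is a pair $(i,\sigma)$ with $i\in\sigma\subseteq\{1,\ldots,d\}$
and $|\sigma|\le2t^2$. The kind of $u$ is $(i(u),\sigma(u))$. A \emph{pattern}
$S$ is a set of $t$ kinds with pairwise disjoint supports. We write $J(S)$ for
its set of $t$ main coordinates. An \emph{$S$-item} is a light item whose kind
is in $S$. Let $P$ be the number of patterns, fix an order of the patterns,
and put
\[
D=Pd^2,\qquad\Delta=PD .
\]
Since $P\le(d+1)^{(2t^2+1)t}$, we have $\ln\Delta=O(t^3\ln d)$.

A \emph{threshold} for $S$ is a vector $\theta=(\theta_j)_{j\in J(S)}$ with
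$\theta_j\in\{\key_j(u)\mid u\in Y\}\cup\{\infty\}$. An $S$-item $u$ is
\emph{alive} at $\theta$ if $\key_j(u)<\theta_j$ for all
$j\in J(S)\setminus\{i(u)\}$, and \emph{dead} otherwise. It is \emph{active}
if it is alive and $\key_{i(u)}(u)\ge\theta_{i(u)}$. Two items of different
kinds that are active at the same threshold are adjacent. A \emph{chain} is a
finite, possibly empty, sequence of thresholds that is non-increasing in every
component.

Given a sample $X_0\subseteq Y$, a \emph{scheme} $h$ consists of the following
data.
\begin{enumerate}
\item[(a)] For each pattern $S$, a chain of \emph{block thresholds}.
\item[(b)] For each pattern $S$, a chain of \emph{checkpoints}. The
\emph{zone} of a checkpoint consists of the $S$-items that are dead at it and
alive at all earlier checkpoints of $S$. Let $Z(v)$ be the set of items other
than $v$ that share a zone with $v$.
\item[(c)] A set of \emph{anchors} $v\in X_0$, each satisfying
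$|Z(v)\cap X_0|\le\Delta$ and each equipped with a set
$T_v\subseteq Z(v)\cap X_0$ of \emph{witnesses}.
\end{enumerate}
The \emph{size} $|h|$ is the number of block thresholds, checkpoints, and
anchors, plus $\sum_v|T_v|$.

A scheme defines a list of rules. A block threshold \emph{catches} the
$S$-items that are active at it. An anchor $v$ catches the items of $Z(v)$
that are adjacent to all of $T_v$. We list the block thresholds first, pattern
by pattern and along each chain, and then the anchors by increasing
identifier. The \emph{cell} of a rule consists of the items caught by it and
by no earlier rule. The uncaught items form one more cell.

For $C\subseteq Y$ let $\mu(C)=\max_{u\in C}|C\setminus N(u)|$, with
$\mu(\emptyset)=0$. The \emph{cost} of $h$ on a set $X\subseteq Y$ is
\begin{equation}
\label{eq:cost}
\Phi_h(X)=\min_{E\subseteq X}\Bigl\{|E|+\sum_{\text{cells }C}
\mu\bigl((C\cap X)\setminus E\bigr)\Bigr\}.
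\end{equation}
Since $\mu$ is monotone and a new item can be put into $E$, we have
\begin{equation}
\label{eq:lipschitz}
\Phi_h(X)\le\Phi_h(X\cup\{u\})\le\Phi_h(X)+1 .
\end{equation}

\begin{lemma}
\label{lem:cells}
Pack $X$ in any order by grouped First Fit, with the cells of $h$ as groups,
where a bin accepts $u$ if it holds fewer than $t$ items and all are adjacent
to $u$. The packing is feasible and has at most $|X|/t+\Phi_h(X)$ bins.
\end{lemma}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:graph}. Let $E$ attain the minimum
in~(\ref{eq:cost}). At most $|X|/t$ bins hold $t$ items, and at most $|E|$
bins meet $E$. Among the remaining bins of a cell $C$, take an item $u$ of the
latest one. Each of these bins contains an item outside $N(u)$, so their
number is at most $\mu((C\cap X)\setminus E)$.
\end{proof}

\begin{algorithm}[t]
\KwIn{An item sequence $I$}
\KwOut{A packing of $I$}
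give each item an independent uniform \emph{tag} in $[0,1)$ and sort by tag\;
\tcp{$X_a$: the light items with tag in $[a/p,(a+1)/p)$}
\ForEach{item $u$ in this order}{
  \uIf{$u$ is small}{pack $u$ as in Lemma~\ref{lem:small}\;}
  \uElseIf{$u$ is heavy}{pack $u$ by First Fit among the heavy items\;}
  \uElseIf{$u\in X_0\cup X_1$}{pack $u$ into a bin of its own\;}
  \Else{
    unless already done, choose a visible scheme $\hat h$ minimizing
    $\Phi_{h}(X_1)+\lambda|h|$\;
    pack $u$ as in Lemma~\ref{lem:cells} with $\hat h$, using separate bins
    for each of $X_2,\ldots,X_{p-1}$\;
  }
}
\caption{$SH$ (Shuffle).}
\label{algo:sh}
\end{algorithm}

Algorithm~\ref{algo:sh} defines $SH$ and the random sets
$X_0,\ldots,X_{p-1}$. A scheme is \emph{visible} if all finite entries of its
thresholds are keys of items in $X_0\cup X_1$. Under a visible scheme, the
cell of an item can be computed when the item arrives. The empty scheme has
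cost at most $|X_1|$, so the search for $\hat h$ is finite and
$|\hat h|\le n/\lambda$.

Visibility loses nothing. In any scheme, round each entry $\theta_j$ up to the
nearest element of $\{\key_j(u)\mid u\in X_0\cup X_1\}\cup\{\infty\}$. Chains
remain chains, and no comparison involving an item of $X_0\cup X_1$ changes.
Together with~(\ref{eq:lipschitz}), this gives
\begin{equation}
\label{eq:choice}
\Phi_{\hat h}(X_1)\le\Phi_h(Y)+\lambda|h|\qquad\text{for every scheme }h .
\end{equation}

\subsubsection{Existence of a Short Scheme of Low Cost}
Call a non-empty set $C\subseteq Y$ \emph{dense} if at most $|C|/t$ of its
items $w$ have $|C\setminus N(w)|>|C|/t$. Set
\[
\alpha=\lceil4\log_d\Delta\rceil=O(t^3),\qquad
\rho=\frac1{32\alpha t^2},\qquad
\Psi(B,C)=\alpha\ln|B|-\ln|C| .
\]
The next lemma lets us shrink a set that is not dense while keeping much of a
clique inside it.

\begin{lemma}
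\label{lem:useful}
Let $B\subseteq C\subseteq Y$, where $B$ is a clique with
$|B|\ge2\alpha/\rho$ and $C$ is not dense. Then at least $\rho|B|$ items
$w\in C$ are \emph{useful}, meaning that $B\cap N(w)\ne\emptyset$ and
$\Psi(B\cap N(w),C\cap N(w))\ge\Psi(B,C)+\rho$.
\end{lemma}
\begin{proof}
Put $b(w)=|B\setminus N(w)|/|B|$ and $c(w)=|C\setminus N(w)|/|C|$. An item $w$
is useful if $c(w)-2\alpha b(w)\ge\rho$. Indeed, then $b(w)\le\frac12$, and
$\Psi$ increases by
\[
\alpha\ln(1-b(w))-\ln(1-c(w))\ge c(w)-2\alpha b(w).
\]
By double counting, the average of $c$ over $B$ equals the average of $b$ over
$C$. Call this number $x$.

(i)~The case $x\ge4\rho$. At least $2\rho|B|$ items $w\in B$ have
$c(w)\ge2\rho$. They have $b(w)=1/|B|\le\rho/(2\alpha)$, so they are useful.

(ii)~The case $x<4\rho$. By Markov's inequality, the fraction of $w\in C$ with
$2\alpha b(w)>\frac1{2t}$ is at most $4\alpha tx<\frac1{2t}$. More than a
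fraction $\frac1t$ have $c(w)>\frac1t$. So at least $|C|/(2t)\ge\rho|B|$ items
satisfy $c(w)-2\alpha b(w)>\frac1{2t}\ge\rho$.
\end{proof}

The following lemma is the core of the analysis.

\begin{lemma}
\label{lem:scheme}
Suppose that $n\ge D$ and that $X_0$ contains each item of $Y$ independently
with probability $1/p$. Then one can choose a scheme $h^*$, depending on
$X_0$, such that
\[
\Ex\bigl[\Phi_{h^*}(Y)+\lambda|h^*|\bigr]\le\frac{3n}t+5t^5K\cdot OPT(I).
\]
\end{lemma}
\begin{proof}
We maintain a set $W$ of remaining items, initially $Y$. Rules are created in
the order in which the scheme lists them. When a rule is created, all items of
$W$ that it catches are \emph{assigned} to it and leave $W$. We also
\emph{discard} some items, and these leave $W$ too.

(I)~We first construct the chains, without looking at $X_0$. For each pattern
$S$ in turn, start from $\theta=(\infty,\ldots,\infty)$ and repeat the
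following.
\begin{itemize}
\item If $W$ contains exactly $d$ active items of each kind in $S$, record
$\theta$ as a block threshold. These $td$ items are assigned to it.
\item Otherwise choose a kind in $S$ with fewer than $d$ active items in $W$,
and let $j$ be its main coordinate. Lower $\theta_j$ to the next smaller
element of $\{\key_j(u)\mid u\in Y\}$. We call this a \emph{step}. If there is
no smaller element, stop.
\end{itemize}
Immediately after every $D$-th step, and also on stopping, record $\theta$ as
a checkpoint and discard the items of $W$ that are active at it.

A step changes the status of at most one item. Either an item of the chosen
kind becomes active, or an item of another kind dies. Thus $W$ never contains
more than $d$ active items of one kind, and the procedure is well defined.
Also, each zone has at most $D$ items. An item lies in at most one zone per
pattern, so $|Z(v)|\le\Delta$ for all $v\in Y$.

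Each pattern takes at most $tn$ steps. Hence there are at most
$P(tn/D+1)\le2tn/d^2$ checkpoints in total, and they discard at most $2t^2n/d$
items. There are at most $n/(td)$ block thresholds.

(II)~We claim that after~(I), \emph{every clique of $t$ items in $W$ contains
two items that share a zone}. The kinds of such a clique form a pattern $S$.
When the procedure for $S$ stops, some $\theta_j$ is at most every key in
coordinate $j$, so some member of the clique is dead.

Let $u$ be the first member to die. It dies in a step that sets
$\theta_j=\key_j(u)$, where $j=i(v)$ for another member $v$. As $u$ and $v$
are adjacent, $\key_j(v)>\theta_j$. Therefore $v$ is active just after this
step, and it stays active until it dies. Consider the first checkpoint
recorded after this step. Since $v$ was not discarded, $v$ is dead there, and
so is $u$. Both were alive at all earlier checkpoints. This proves the claim.

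(III)~We next construct the anchors. To \emph{expose} an item is to reveal
whether it lies in $X_0$. Let $s=\lceil p\ln d\rceil$. Go through the items
$v\in Y$ by increasing identifier. If $v\in W$ and the set $C=Z(v)\cap W$
contains a clique $B$ of $K$ items, make the following \emph{attempt}.
\begin{itemize}
\item Expose $v$. If $v\notin X_0$, the attempt fails.
\item While $C$ is not dense, expose $s$ useful items that are still
unexposed. If none is in $X_0$, the attempt fails. Otherwise take one
$w\in X_0$ of them as a witness, and replace $B$ and $C$ by $B\cap N(w)$ and
$C\cap N(w)$.
\item Once $C$ is dense, the attempt succeeds. We make $v$ an anchor with the
chosen witnesses. The set assigned to it is $C$.
\end{itemize}
At the end of every attempt, all exposed items are discarded. Thus all items
of $W$ are unexposed when an attempt starts.

We check that an attempt can be carried out. The potential $\Psi(B,C)$ starts
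at no less than $\alpha\ln K-\ln\Delta$, grows by at least $\rho$ with each
witness, and never exceeds $\alpha\ln K$. Hence there are fewer than
\[
r=\lfloor(\ln\Delta)/\rho\rfloor+1=O(t^8\ln d)
\]
witnesses and at most $r$ iterations. Moreover, $\alpha\ln|B|\ge\Psi(B,C)$
gives $|B|\ge K\Delta^{-1/\alpha}\ge d^{1/4}$ throughout. Since
$t=\Theta(d^{0.01})$, we have
\[
2\alpha/\rho=O(d^{0.08}),\qquad rs=o(d^{0.1}),\qquad
\rho\,d^{1/4}=\Omega(d^{0.2}).
\]
So Lemma~\ref{lem:useful} always applies and supplies enough unexposed useful
items.

Conditioned on the past, an iteration fails with probability
$(1-1/p)^s\le1/d$. An attempt therefore succeeds with conditional probability
at least $\frac1p(1-\frac rd)\ge\frac1{2p}$. Each success removes at least
$d^{1/4}$ items from $W$. Hence there are at most $n/d^{1/4}$ anchors, and the
expected number of attempts is at most $2pn/d^{1/4}$. The expected number of
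exposed items is at most $2pn(1+rs)/d^{1/4}=o(n/t)$.

(IV)~Let $h^*$ be the resulting scheme. Its size satisfies
\[
\lambda|h^*|\le\lambda\Bigl(\frac n{td}+\frac{2tn}{d^2}
+\frac{rn}{d^{1/4}}\Bigr)=O(n\,d^{-0.045}\ln d)=o(n/t).
\]
Let $Q$ be a clique in the final set $W$. No attempt was made at any $v\in Q$,
so $|Z(v)\cap Q|<K$. We can thus greedily pick at least $|Q|/K$ items of $Q$,
no two of which share a zone. By~(II), $|Q|<tK$. Lemma~\ref{lem:graph} now
gives $|W|\le5t^5K\cdot OPT(I)$.

In~(\ref{eq:cost}), let $E$ consist of the discarded items, the final set $W$,
and, from each dense set $C$ assigned to an anchor, the items $w$ with
$|C\setminus N(w)|>|C|/t$. There are at most $n/t$ items of the last sort.
Every item outside $E$ lies in the cell of the rule to which it was assigned,
because it was in $W$ when each earlier rule was created. If $C$ is the set
assigned to a rule, then $\mu(C\setminus E)\le|C|/t$. For an anchor this holds
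by the choice of $E$. For a block threshold it holds because its items of
different kinds are adjacent. The assigned sets are disjoint, so
\[
\Ex[\Phi_{h^*}(Y)]\le2n/t+o(n/t)+5t^5K\cdot OPT(I).
\]
Adding the bound on $\lambda|h^*|$ proves the lemma.
\end{proof}

\subsubsection{An Upper Bound}
It remains to show that the sample $X_1$ does not mislead the algorithm.

\begin{lemma}
\label{lem:sample}
Suppose that $n\ge D$. With probability at least $1-1/t$, every scheme $h$
with $|h|\le n/\lambda$ satisfies $\Phi_h(X_a)\le\Phi_h(X_1)+2n/t$ for all
$a=2,\ldots,p-1$.
\end{lemma}
\begin{proof}
Condition on $X_0$. This fixes the set of all schemes, which we now count.
Represent each threshold $\theta$ by $t$ tokens. A token records the pattern,
which of its two chains is meant, a coordinate $j$, and the entry $\theta_j$.
There are at most $2Pt(n+1)$ possible tokens. Since chains are monotone, they
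can be recovered from the multiset of tokens by sorting.

Given the chains, the anchors and witnesses are described by a set of tokens
$v$ and $(v,w)$, out of at most $n(1+\Delta)$ possibilities. Both alphabets
have size at most $A=2\Delta n$, and each description has at most
$m=\lfloor tn/\lambda\rfloor$ tokens. The number of schemes of size at most
$n/\lambda$ is therefore at most
\[
\binom{A+m}{m}^2\le\Bigl(\frac{e(A+m)}m\Bigr)^{2m}
=\exp\Bigl(O\Bigl(\frac{t^4\ln d}\lambda\Bigr)\,n\Bigr)\le e^{n/t^2}.
\]

The items of $Y\setminus X_0$ fall into $X_1,\ldots,X_{p-1}$ independently and
uniformly. For fixed $h$, the variables $\Phi_h(X_a)$ with $a\ge1$ have a
common mean. By~(\ref{eq:lipschitz}), moving one item changes each of them by
at most one. McDiarmid's inequality~\cite{McD89} states that such a function
of at most $n$ independent variables deviates from its mean by more than $x$
with probability at most $2e^{-2x^2/n}$. Take $x=n/t$. A union bound over $h$
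and $a$ gives failure probability at most $2p\,e^{-n/t^2}$. This is at most
$1/t$ because $n\ge d^2$.
\end{proof}

We can now prove that $R_{SH}\le d/4+O(d^{0.995})$.

\begin{theorem}
\label{thm:upper}
For every sufficiently large $d$ there is a constant $c_d$ such that
\[
\Ex[SH(I)]\le\Bigl(\frac d4+O(d^{0.995})\Bigr)\cdot OPT(I)+c_d
\]
for all item sequences $I$. The items that are not heavy occupy at most
$O(d^{0.995})\cdot OPT(I)+c_d$ bins in expectation.
\end{theorem}
\begin{proof}
If $n<D$, the light items occupy fewer than $D$ bins. Suppose that $n\ge D$.
The items of $X_0\cup X_1$ occupy $2n/p$ bins in expectation. Failure of the
event in Lemma~\ref{lem:sample} contributes at most $n/t$ to the expected
number of bins. When that event holds, Lemma~\ref{lem:cells}
and~(\ref{eq:choice}) show that $X_2,\ldots,X_{p-1}$ occupy at most
\[
\frac nt+p\Bigl(\Phi_{h^*}(Y)+\lambda|h^*|+\frac{2n}t\Bigr)
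\]
bins. By Lemma~\ref{lem:scheme}, $t=p^2$, and $n\le2d\cdot OPT(I)$, the
expected number of bins for light items is at most
\[
\frac{9n}p+5pt^5K\cdot OPT(I)
\le\Bigl(\frac{18d}p+O(d^{0.56})\Bigr)\cdot OPT(I).
\]
Add Lemma~\ref{lem:small} for the small items and Lemma~\ref{lem:ff} with
$x=2-\frac2t$ for the heavy items, and take $c_d=D+1$.
\end{proof}

\subsection{A Lower Bound for Max-Min and $\ell$-List Algorithms}
\label{subsec:lower}
Fix $d\ge4$ and $\ell\ge1$, and let $k=\lfloor d/2\rfloor$. Consider the grid
$\{0,\ldots,g-1\}^k$ with $g\ge2$, whose axes are indexed modulo $k$. A
\emph{line of direction $i$} is a set of $g$ points $x$ obtained by fixing all
digits $x_j$ with $j\ne i$. There are $M=kg^{k-1}$ lines. We first turn lines
into items, in a dimension that does not depend on $g$.

\begin{lemma}
\label{lem:lines}
One can associate a vector in $[0,1]^d$ with each line so that a set of lines
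fits in a bin if and only if the lines have a common point.
\end{lemma}
\begin{proof}
Let $H=g^{k-1}$. For a point $x$ and an axis $c$, let
$\varphi_c(x)\in\{0,\ldots,H-1\}$ be the integer with base-$g$ digits
$x_{c+1},\ldots,x_{c+k-1}$, the most significant first. For a line $u$ put
\[
u_c^+=(2k)^{\min_{x\in u}\varphi_c(x)-H},\qquad
u_c^-=(2k)^{-\max_{x\in u}\varphi_c(x)-1}.
\]
Both numbers lie in $(0,\frac1{2k}]$. We use two coordinates for each axis
$c$. If $u$ has direction $i$, its components there are
\[
\begin{cases}
(u_c^+,\ u_c^-), & c\ne i;\\
(1-(k-1)u_i^+,\ 1-(k-1)u_i^-), & c=i.
\end{cases}
\]
If $d$ is odd, the last component is zero. Note that $\varphi_i$ is constant
on $u$.

Consider the $k$ lines through a point, and let $u$ be the one of direction
$i$. Each other line $v$ through the point has $v_i^+\le u_i^+$ and
$v_i^-\le u_i^-$. Hence these $k$ lines fit in a bin.

Conversely, suppose that $u$ and $v$ fit together. Their directions $i$ and
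$j$ differ, since the components of a line on its own axis exceed $\frac12$.
We have $v_i^\pm\le(k-1)u_i^\pm$. These four numbers $v_i^\pm$ and $u_i^\pm$
are powers of $2k$, so $v_i^\pm\le u_i^\pm$. That is, the value of $\varphi_i$
on $u$ lies between its minimum and its maximum on $v$. The minimum and the
maximum have the same leading digits $x_{i+1},\ldots,x_{j-1}$, so $u$ and $v$
agree on these digits. Symmetrically, they agree on $x_{j+1},\ldots,x_{i-1}$.
Thus any two lines in a bin agree on every digit that both of them fix. It
follows that all lines in the bin have a common point.
\end{proof}

Give each line a fixed identifier. Fix $\eta\in(0,\frac12)$, and set
\[
q=\frac{\eta^2}{20k\ell},\qquad\nu=qM .
\]
Let the input $I$ contain each line independently with probability $q$, and
let $n$ now denote the number of items in $I$. The lines in $I$ are called
\emph{present}. In the rest of Section~\ref{subsec:lower} we let $g\to\infty$,
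and hidden constants depend only on $k$, $\ell$, and $\eta$. Call $I$
\emph{typical} if $\nu/2\le n\le2\nu$ and $OPT(I)\le(1+\eta)n/k$.

\begin{lemma}
\label{lem:typical}
The input $I$ is typical with probability $1-o(1)$.
\end{lemma}
\begin{proof}
We use Pippenger's theorem (see~\cite[Theorem~4.7.1]{AS16}). For given
$k\ge2$ and $\eta>0$, there is $\xi>0$ such that the following holds for all
sufficiently large $L$. If a $k$-uniform hypergraph on $n$ vertices has all
degrees within $(1\pm\xi)L$, and any two vertices lie in fewer than $\xi L$
common edges, then at most $(1+\eta)n/k$ of its edges cover all vertices.

Take the present lines as vertices. Take one edge for each point all of whose
$k$ lines are present. Two vertices lie in at most one common edge. The
$g(k-1)$ lines crossing a given line are distinct, so the degree of a present
line is binomial with parameters $g$ and $q^{k-1}$. By Chernoff's bound, all
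degrees are within $(1\pm\xi)gq^{k-1}$ except with probability
$Me^{-\Omega(g)}=o(1)$. Each edge fits in a bin by Lemma~\ref{lem:lines}. The
bounds on $n$ also follow from Chernoff's bound.
\end{proof}

An algorithm cannot exploit this packing. The second item in a bin determines
a point, and the unseen lines through that point are unlikely to be present.

\begin{lemma}
\label{lem:late}
Fix a deterministic algorithm that is either an $\ell$-list algorithm or an
adaptive algorithm with buffer size $\ell$. With probability
$1-e^{-\Omega(\nu)}$ the following holds. If $n\le2\nu$, one can delete at
most $\eta\nu$ items from the packing so that every bin retains at most three
items, and every bin retaining three contains two items that were pending at
the same time.
\end{lemma}
\begin{proof}
Reveal the input only as the algorithm needs it. To answer a request, go
through the lines in the specified ordering, exposing whether each new one is
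present, until a present unseen line is reached. To find the head of a list,
do the same until a present unpacked line is reached. Each exposed line is
present with probability $q$, independently of the past, and an item is first
seen at the moment it is exposed. A head remains a head until it is packed.
So in both models at most $\ell$ items are pending at once.

When a bin receives its second item, \emph{mark} the common point of its two
lines. Also mark the common point of any two intersecting lines as soon as
both are pending. At most $n/2+(\ell-1)n\le\ell n$ points are marked. Call an
item \emph{late} if it passes through a point marked before it was exposed.

If $n\le2\nu$, at most $2k\ell\nu$ exposures concern a line through an already
marked point. The number of present lines among the first
$\lfloor2k\ell\nu\rfloor$ such exposures is dominated by a binomial variable
of mean at most $2k\ell q\nu\le\eta\nu/10$. By Chernoff's bound, it exceeds
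$\eta\nu$ with probability $e^{-\Omega(\nu)}$.

Delete the late items. Let $u^1,u^2,\ldots$ be the items of a bin in the order
of packing. All pass through the common point of $u^1$ and $u^2$, which is
marked by the time $u^2$ is packed. Hence those among $u^2,u^3,\ldots$ that
are not late were all pending just before $u^2$ was packed. There are at most
two of them, because of three such items the one seen last would be late.
\end{proof}

The next theorem states that $R_{ALG}\ge\frac12\lfloor d/2\rfloor$ for every
$\ell$-list algorithm. It remains to show that bins retaining three items are
rare, and here we use that the orderings are fixed.

\begin{theorem}
\label{thm:list}
Let $d\ge4$. For any randomized $\ell$-list algorithm $ALG$, any
$\varepsilon>0$, and any $m$, there exists an item sequence $I$ such that
$OPT(I)\ge m$ and
\[
\Ex[ALG(I)]\ge(1-\varepsilon)\cdot\frac{\lfloor d/2\rfloor}2\cdot OPT(I).
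\]
In particular, this holds for every max-min algorithm and every pre-sorted
online algorithm.
\end{theorem}
\begin{proof}
(I)~Fix a deterministic $\ell$-list algorithm. Call a bin \emph{lucky} if it
has at least three items, two of which were pending at the same time. These
two were heads of different lists at the same step.

Fix two of the lists and put $z=\lceil\eta\nu\rceil$. Suppose that $z$ bins
are lucky by virtue of these lists. Sort the corresponding pairs of heads
$(v^1,w^1),\ldots,(v^z,w^z)$ by time. Then $v^1,\ldots,v^z$ increase in the
first ordering and $w^1,\ldots,w^z$ increase in the second. So the pairs are
determined by the two sets $\{v^1,\ldots,v^z\}$ and $\{w^1,\ldots,w^z\}$. For
each pair there are at most $k$ choices of a third line through its common
point. All $3z$ lines are distinct and present. The probability that $I$
contains such a configuration is at most
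\[
\binom Mz^2k^zq^{3z}\le\Bigl(\frac e{\eta q}\Bigr)^{2z}k^zq^{3z}
=\Bigl(\frac{e^2kq}{\eta^2}\Bigr)^z\le2^{-z}.
\]
Thus there are at most $\ell^2\eta\nu$ lucky bins, except with probability
$e^{-\Omega(\nu)}$. By Lemma~\ref{lem:late}, the probability that $I$ is
typical and yet violates
\begin{equation}
\label{eq:lower}
2\cdot ALG(I)\ge n-(\ell^2+1)\eta\nu
\end{equation}
is $e^{-\Omega(\nu)}$, uniformly over all deterministic algorithms.

(II)~Now let $ALG$ be randomized. By averaging and Lemma~\ref{lem:typical},
for every large $g$ there is a typical $I$ for which~(\ref{eq:lower}) holds
with probability at least $1-\eta$. For this $I$,
\[
\Ex[ALG(I)]\ge\frac{(1-\eta)\bigl(1-2(\ell^2+1)\eta\bigr)}{1+\eta}
\cdot\frac k2\cdot OPT(I).
\]
Moreover, $OPT(I)\ge n/k\ge\nu/(2k)$. Choose $\eta$ small and then $g$ large.
\end{proof}

The failure probability in~(I) is exponentially small. By a union bound, the
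theorem remains true if the algorithm is first given $o(n)$ bits of arbitrary
information about $I$, such as $n$ and $OPT(I)$. Hence it covers online
algorithms that know $n$ and receive the items in random order. Conversely,
such an algorithm can run $SH$ by drawing $n$ tags, sorting them, and handing
them to the items as they arrive. The best ratio in that model is therefore
$d/4+o(d)$ as well.

\section{Vector Bin Packing with Adaptive Orderings}
\label{sec:adaptive}
We now let the ordering change at every request. The lower bounds use the
random input of Section~\ref{subsec:lower}, and the upper bounds are variants
of $SH$.

\subsection{A Tight Bound for Adaptive Priority Algorithms}
The following theorem shows that the best randomized ratio is again
$d/4+o(d)$, both with one open bin and with unbounded space.

\begin{theorem}
\label{thm:adaptive}
(A)~For $d\ge4$, every randomized adaptive priority algorithm $ALG$ satisfies
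$R_{ALG}\ge\frac12\lfloor d/2\rfloor$.
(B)~For every sufficiently large $d$, there is a randomized adaptive priority
$1$-bounded space algorithm $SH_1$ with $R_{SH_1}\le\frac d4+O(d^{0.995})$.
\end{theorem}
\begin{proof}
(A)~Apply Lemma~\ref{lem:late} with $\ell=1$. No two items are ever pending
together, so every bin retains at most two items. This
gives~(\ref{eq:lower}), and part~(II) of the proof of Theorem~\ref{thm:list}
applies.

(B)~Algorithm $SH$ is a grouped First Fit, where in the group $X_0\cup X_1$ a
non-empty bin accepts nothing. Algorithm $SH_1$ builds the same bins one at a
time. It opens the first bin with the item of least tag. Call an item
\emph{eligible} if it belongs to the group of the open bin, its tag exceeds
all tags in that bin, and the bin accepts it. In each request, $SH_1$ ranks
the eligible items first and all other items after them, each part by
increasing tag. If it receives an eligible item, it adds the item to the open
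bin. Otherwise it has received the unpacked item of least tag. It then closes
the bin and opens a new one with this item.

In $SH$, the next item to enter a bin is the first eligible item that does not
go into an earlier bin. By induction, $SH_1$ therefore produces the bins of
$SH$, in the order of their first items. The scheme $\hat h$ is first needed
when a bin is opened by an item of $X_2\cup\cdots\cup X_{p-1}$. At that moment
all items with smaller tags have been seen, so $\hat h$ can be computed.
Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\subsection{A Tight Bound for Adaptive Algorithms with a Buffer}
An adaptive algorithm that keeps one item waiting can ask for an item that
completes a triple. This lowers the best randomized ratio to $d/6+o(d)$.

\begin{theorem}
\label{thm:buffer}
(A)~For $d\ge4$ and any $\ell$, every randomized adaptive algorithm $ALG$ with
buffer size $\ell$ satisfies $R_{ALG}\ge\frac13\lfloor d/2\rfloor$.
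(B)~For every sufficiently large $d$, there is a randomized adaptive algorithm
$SH_2$ with buffer size $2$ and $R_{SH_2}\le\frac d6+O(d^{0.995})$.
\end{theorem}
\begin{proof}
(A)~By Lemma~\ref{lem:late}, inequality~(\ref{eq:lower}) holds with $3$ in
place of the factor $2$, with failure probability $e^{-\Omega(\nu)}$ on
typical inputs. Conclude as in part~(II) of the proof of
Theorem~\ref{thm:list}.

(B)~Algorithm $SH_2$ packs the heavy items first. Its orderings in this phase
rank the heavy items before all others, and rank the others by tag. It
requests a heavy item $v$ and holds it. It then makes a request that prefers
heavy items $w$ such that $v$ and $w$ can both be added to some bin containing
a single item. If it receives such a $w$, it forms this triple and requests a
new $v$. Otherwise it packs $v$ alone into a new bin, and the received item,
if heavy, becomes the new $v$. When the heavy items run out, the received
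item, if any, is the remaining item of least tag, and $SH_2$ continues as
$SH_1$.

Every bin of heavy items ends with one or three items. Suppose that three
heavy items from one optimal bin all end up alone. Call them $u,v,w$ in the
order in which they were seen. At the request made while $v$ was held, $u$ was
alone in its bin and $w$ was unseen. That request would have completed a
triple containing $v$, a contradiction. So at most $2\cdot OPT(I)$ heavy items
are alone, and the heavy items occupy at most
\[
\Bigl(\frac{d}{3(2-2/t)}+2\Bigr)\cdot OPT(I)
\]
bins, with $t$ as in Section~\ref{subsec:upper}. Theorem~\ref{thm:upper}
bounds the number of the other bins.
\end{proof}

\section{Future Work}
For deterministic pre-sorted online, max-min, and adaptive priority algorithms
with unbounded space, our results place the best ratio between $(d-1)/4$ and
$d/2+o(d)$. The same gap remains for online algorithms, with or without
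randomization. A deterministic online algorithm of ratio $o(d)$ for light
items would close all these gaps at once. Does one exist? It is also open
whether the guarantee of $SH$ can be achieved in polynomial time. Finally,
$SH_1$ needs adaptive orderings in order to work with one open bin. What is
the leading term for max-min algorithms with a bounded number of open bins?

\end{document}
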